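# Quote without Unquote: The Hierarchy of Context Schemas in Cocon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cocon has a contextual type for every LF type, but it recurses only over terms of type `tm` in contexts of `tm`-variables. We ask how far this recursion reaches, working over Cocon's fixed signature and with closed inputs. A program can compute the Gödel number of an LF term of any given type. However, a program can produce all closed terms of a type only if the type has order at most 3, and this bound is exact. In a context with a third-order variable, no program even returns the left subterm of every application. Adding finite context schemas of order at most k moves the exact bound to k+3. Among finite schemas closed under subexpressions, we show that the ability to produce terms is ordered exactly by definable retracts. Our main contribution is a theorem on the simply typed λ-calculus. It uses Joly's theorem on finitely generated types and extends it to terms that may keep any number of variables of prescribed types in scope.

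## 1 Introduction

Cocon [Pientka et al. 2019a] places a Martin-Löf type theory on top of the logical framework LF. It is developed over the signature

```
tm : type.    app : tm → tm → tm.    lam : (tm → tm) → tm.
```

A program handles an LF term of type A in an LF context Ψ as a value of type ⌈Ψ ⊢ A⌉. Both Ψ and A are arbitrary. For example, we can represent a control operator in the style of Abel [2001] by working in the context

```
callcc : ((tm → tm) → tm) → tm.
```

Recursion is more restricted. Context variables range over the single schema `tm_ctx`, whose declarations all have type `tm`, and the recursor analyses only ⌈ψ ⊢ tm⌉ for such ψ. The restriction was made to keep the presentation small. Does it also limit what can be programmed?

### 1.1 Reading Terms and Writing Terms

There is a good reason to expect that it does not. A program can apply any LF substitution to a boxed term. By substituting suitable terms for `callcc` and the other higher-order variables, it can flatten any LF term into a `tm`-tree without losing information. It can then recurse over that tree. In this way one recursor *reads* all of LF.

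Writing is different. Each occurrence of `callcc` binds a variable of type `tm → tm`, and a term may have any number of these in scope. A program mentions only finitely many such declarations, and its context variables hold only `tm`-variables. So the obvious way of rebuilding a term is not available.

This observation is not yet a lower bound. The program may pack variables into terms of much higher type, duplicate binders through β-reduction, and use as many `tm`-variables as it likes. We prove that none of this helps.

### 1.2 How Far a Schema Reaches

Give `tm` order 0, so that `lam` has order 2 and `callcc` has order 3. Let Cocon[S] be Cocon with context variables ranging over contexts whose types come from a finite set S, closed under subexpressions. Say that a program *covers* a set of terms if every member is its output on some numeral.

We show that the closed terms of type A can be covered using some schema of order at most k if and only if A has order at most k+3. In particular, no such schema suffices for all LF types. Order is not the only obstacle: variables of type `tm → tm` cannot stand in for variables of type `tm → tm → tm`.

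### 1.3 Outline of the Technical Development

Sec. 2 fixes the theory. Sec. 3 introduces *S-narrow* sets of λ-terms. Their members can be written with finitely many types so that each subterm has boundedly many free variables with types outside S. In Sec. 4 we prove that Cocon[S] covers exactly the S-narrow sets, using an interpreter for one direction and a realizability model for the other.

Sec. 5 contains the central argument. We construct terms that thread a state through a sequence of symbols. The threading prevents a value with type in S from holding part of the sequence unless it also holds the end. An intersection type system then lets us erase all but one of the variables with types in S at each point of a term. If our terms were S-narrow, the result would contradict a theorem of Joly [2001]. The main theorems follow in Sec. 6.

**Summary of Contributions.** For the signature above and closed inputs:

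- We characterize the sets of LF terms that a program can cover (Theorem 4.4).
- We determine, for every LF type, the least order of a schema that suffices to cover it (Theorem 6.1).
- We show that the fixed contexts in which Cocon can take terms apart are exactly those with declarations of order at most 2 (Theorem 6.2).
- We prove that Cocon[S] covers everything that Cocon[S′] covers exactly when each type in S′ is a retract of a type in S (Theorem 6.3).

## 2 Cocon with Context Schemas

### 2.1 The LF Layer

Over the fixed signature, LF types are the simple types over o = `tm`. We put ord(o) = 0 and ord(A₁ → … → Aᵣ → o) = 1 + max ord(Aᵢ) for r ≥ 1. Let ρ₀ = o and ρₖ₊₁ = ρₖ → o.

An LF term is *plain* if it contains no unboxing. We write = for βη-equality of plain terms and ≡ for the definitional equality of Cocon. Λ(Δ ⊢ A) is the set of plain terms of type A in the context Δ, modulo =. The set Λ(A) is the case of empty Δ. Every type has the closed inhabitant J = λy⃗. lam λx. x.

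A type A is a *retract* of B, written A ◁ B, if there are closed plain terms C : A → B and D : B → A with D (C x) = x. Allowing free variables or further constants in C and D changes nothing, since we may replace them by J.

### 2.2 Computations

Cocon has universes, dependent functions (y : τ₁) ⇒ τ₂, and the contextual types ⌈Ψ ⊢ A⌉ of terms and ⌈Ψ ⊢# A⌉ of variables. An LF context is a list of declarations, possibly preceded by a context variable. Boxing forms ⌈Ψ ⊢ M⌉, which we write ⌈M⌉ when Ψ is empty. Unboxing ⌊t⌋σ embeds a computation in an LF term under an LF substitution σ. Substitutions are built from the empty substitution or a weakening wk by appending terms.

Definitional equality includes βη for LF, β for computations, and β and η for boxes. It also includes the computation rules of two recursors.

- The recursor on ⌈Ψ ⊢ tm⌉ has branches for variables, `app` and `lam`. The recursive call for `lam` is made in Ψ, x:tm.
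- The recursor on ⌈Ψ ⊢# tm⌉ distinguishes the last variable of Ψ from the earlier ones. It defines the function `pos`, which returns the position of a variable.

We read the rules of Pientka et al. [2019a] in the intended way. The recursors require Ψ to have schema `tm_ctx`, the variable recursor has its two evident computation rules, and computation rules presuppose well-typed branches.

**Definition 2.1.** A *schema* is a finite nonempty set S of LF types such that A → B ∈ S implies A, B ∈ S. Its order is the largest order of a member. The theory Cocon[S] adds a domain of discourse ctx_S. It has the formation and abstraction rules of `tm_ctx`, except that declarations may have any type in S.

The only schema of order 0 is {o}, and we identify Cocon[{o}] with Cocon.

### 2.3 Definability

Let nat = ⌈⊢ tm⌉, with numerals num(0) = lam λx. x and num(i+1) = app num(i) num(0). In programs we write i for ⌈num(i)⌉.

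The recursor with a constant invariant gives iteration on numerals at every type: apply the step function to the left recursive call in the `app` branch, and return the initial value in the other branches. As in Gödel's System T, we therefore have all primitive recursive functions, and definition by cases at every type.

A function φ : Λ(A) → Λ(B) is *definable* if there is a closed t : ⌈⊢ A⌉ ⇒ ⌈⊢ B⌉ with t ⌈M⌉ ≡ ⌈φ(M)⌉ for all M. It is *primitive recursive* if it is so on the Gödel numbers #M of η-long normal forms.

A set X ⊆ Λ(A) is *covered* if there is a closed t : nat ⇒ ⌈⊢ A⌉ such that each M ∈ X satisfies t i ≡ ⌈M⌉ for some i.

For Δ without a context variable, LF abstraction and application convert between ⌈Δ ⊢ A⌉ and ⌈⊢ Δ → A⌉. We use these notions for Λ(Δ ⊢ A) accordingly.

## 3 Elementary Properties of Narrow Sets

**Definition 3.1.** Let S be a finite set of types. A typed plain term is *(S,n)-bounded* if every subterm has a type of size at most n and has at most n free variables whose types lie outside S. A set X ⊆ Λ(Δ ⊢ A) is *S-narrow* if, for some n, every member equals an (S,n)-bounded term in the context Δ.

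The bounded term need not be normal, and its size is unrestricted.

**Lemma 3.2 (Closure).**

1. Narrowness is preserved by taking subsets, by placing all members in a fixed term context, and by substituting fixed terms for free variables or constants.
2. If each type in S′ is a retract of a type in S, then every S′-narrow set is S-narrow.
3. If ord(A) ≤ k+3, then there are n and a schema S of order at most k such that all closed η-long normal forms of type A are (S,n)-bounded.

*Proof.* (1) These operations add finitely many types and boundedly many free variables.

(2) For each A ∈ S′ fix a retraction (C, D) into some s ∈ S. Working from the inside out, replace each λx:A. M by λx:A. (λx′:s. M[D x′/x]) (C x). The new variables x′ have types in S. Apart from the fixed terms C and D, each subterm now has at most one of the replaced variables x free.

(3) The variables bound at the root have order at most k+2, and so do the constants. The type of any other bound variable is an argument of an argument of the type of a head. It is therefore o or a subexpression of A of order at most k. Let S consist of these types. ∎

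**Lemma 3.3 (Retracts and Order).**

1. If ord(A) ≥ m, then ρₘ ◁ A.
2. Let m ≥ 1, let g : ρₘ be a variable, and let y₁, …, yᵣ have orders below m. If g does not occur in P, then P[Y⃗/y⃗] ≠ g for all Y⃗. In particular, ρₘ is not a retract of a type of order below m.

*Proof.* (1) By induction on m. For m = 0 take C x = λy⃗. x and D v = v J … J. Otherwise some argument type Aᵢ of A has a retraction (C′, D′) witnessing ρₘ₋₁ ◁ Aᵢ. Take C g = λy⃗. g (D′ yᵢ) and D v = λx. v J … (C′ x) … J.

(2) Interpret o as a set with q ≥ 2 elements, and interpret all other free symbols arbitrarily. The equation would make g ↦ Y⃗ injective. Put exp₀(x) = x and expⱼ₊₁(x) = 2^expⱼ(x). The type ρₘ has at least expₘ₋₁(2^q) elements.

A finite product of types of order at most j has at most expⱼ(p(q)) elements for some polynomial p. This follows by induction on j from a·expⱼ(b) ≤ expⱼ(ab). Take j = m−1 and q large. ∎

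The following result is the external ingredient of our lower bounds. Let 𝕄 = ρ₃ → o → o.

**Theorem 3.4 (Joly [2001]; see also Joly [2003]).** There is no finite set of closed simply typed λ-terms, of any types, such that every closed term of type 𝕄 is βη-equal to an applicative combination of them. Here terms contain no constants.

**Corollary 3.5.** There is no n such that every closed constant-free term of type 𝕄 equals a closed constant-free (∅,n)-bounded term.

*Proof.* For a subterm P of such a term, with free variables x⃗, put P^ = λx⃗. P. For a variable this is an identity. Further, (λy. P)^ = K P^ and (P Q)^ = K′ P^ Q^, where K = λp x⃗ y. p x⃗′ and K′ = λp q x⃗. p x⃗′ (q x⃗″) distribute the variables. For fixed n, only finitely many such combinators arise. ∎

The next lemma lets us prove a lower bound for one type of each order and transfer it to all the others.

**Lemma 3.6 (Transfer).** Let S be a schema and let ord(B) ≤ ord(A) = m+1. If Λ(A) is S-narrow, then the constant-free members of Λ(B) form an S′-narrow set for some schema S′ of the same order as S.

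*Proof.* Some argument type Aᵢ of A has a retraction (C, D) witnessing ρₘ ◁ Aᵢ. Every N ∈ Λ(Φ:ρₘ ⊢ o) equals (λx⃗. N[D xᵢ/Φ]) J … (C Φ) … J. Hence Λ(Φ:ρₘ ⊢ o) is S-narrow.

*Tuples.* We reinterpret o as a type of q-tuples, for a large q. Let o♭ = o, and let (A → B)♭ = A♭ → … → A♭ → B♭ with q copies of A♭. A *tuple of type A* is a list of q plain terms of type A♭. Translate each term M to a tuple (M¹, …, M^q) by

```
(x)ⁱ = xⁱ      (λx. M)ⁱ = λx¹…x^q. Mⁱ      (M N)ⁱ = Mⁱ N¹ … N^q      lamⁱ = J
appⁱ = λa¹…a^q b¹…b^q. aⁱ⁺¹  (i < q)       app^q = λa¹…a^q b¹…b^q. b¹
```

The translation commutes with substitution and preserves βη-equality and orders. Each component of it maps S-narrow sets to S′-narrow sets, where S′ is the closure of S♭ under subexpressions.

Let ~ be the logical relation between tuples and open plain terms given at o by X ~ y iff X¹ = y. Every constant-free term is related to its translation under related substitutions. Define

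```
up(y) = (y, …, y)                           down(X) = X¹                    at o
up(y)ⁱ = λx¹…x^q. up(y down(x¹,…,x^q))ⁱ     down(X) = λy. down(X up(y))     otherwise
```

A simultaneous induction on types shows that up(y) ~ y and that X ~ y implies down(X) = y. The translation of J is related to J.

*Packing.* Let B₁, …, Bₚ have order at most m. We claim that for all large q there are closed plain terms Pack : B₁ → … → Bₚ → ρₘ and Getᵢ : ρₘ → Bᵢ whose translations satisfy

  Getᵢ (Pack X₁ … Xₚ) ~ yᵢ whenever Xⱼ ~ yⱼ for all j.

Let tup(x₁, …, xₚ) = app (… (app (app J x₁) x₂) …) x_q, where xⱼ = J for j > p. Its translation is (x₁¹, …, x_q¹). Let selᵢ apply v ↦ app v v exactly i−1 times. Its translation rotates component i to the front. These two terms prove the claim for m = 0.

For m > 0, let Pack′ and Get′ⱼₗ be the terms for the list of all argument types of all the Bⱼ. Put

```
Pack x⃗ = λu. tup(x₁ (Get′₁₁ u) (Get′₁₂ u) …,  …,  xₚ (Get′ₚ₁ u) (Get′ₚ₂ u) …)
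Getᵢ v = λz⃗. selᵢ (v (Pack′ J … J z⃗ J … J))
```

where z⃗ occupies the positions belonging to Bᵢ. When we apply Getᵢ (Pack X⃗) to tuples related to z⃗, the first component is that of Xᵢ applied to tuples which, by induction, are again related to z⃗. This proves the claim.

Now write B = B₁ → … → Bₚ → o and let λx⃗. M ∈ Λ(B) be constant-free. The term N = M[Getᵢ Φ/xᵢ] lies in Λ(Φ:ρₘ ⊢ o). Substituting the fixed tuple Pack up(x₁) … up(xₚ) for (Φ¹, …, Φ^q) in N¹ gives a term equal to M. Lemma 3.2(1) concludes the proof. ∎

## 4 What Programs Can Build

### 4.1 Quoting

**Lemma 4.1 (Quote).** For every A there is a closed Cocon program quote : ⌈⊢ A⌉ ⇒ nat with quote ⌈M⌉ ≡ #M for all M ∈ Λ(A).

*Proof.* Let A = o first. The recursor computes the Gödel number of the de Bruijn form, using `pos` in the variable branch.

For general A, take a fresh z : o and write P·Q for app (app z P) Q. Define ↓ : A → o and ↑ : o → A to be identities at o, and otherwise by

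  ↓M = lam λx. ↓(M (↑x)),  ↑M = λy. ↑(M · ↓y).

For an η-long normal M, define M^z by

```
(λx. M)^z = lam λx. M^z          (x M₁ … Mᵣ)^z = (… (x · M₁^z) …) · Mᵣ^z
(lam λx. M)^z = lam λx. M^z      (app M N)^z = app M^z N^z
```

Induction on M shows ↓(M[↑x⃗/x⃗]) = M^z, where x⃗ are the free variables of M, retyped at o.

No M^z is the variable z, so no M^z has the form app z P. The type of M and the shape of M^z therefore determine which clause was used. Hence #M is a primitive recursive function of the Gödel number of lam λz. M^z. A program obtains this term from its input t as ⌈lam λz. ↓⌊t⌋⌉. ∎

### 4.2 Unquoting Bounded Terms

**Lemma 4.2 (Unquote).** For every schema S, bound n and type A there is a closed program unquote : nat ⇒ ⌈⊢ A⌉ of Cocon[S] that maps the code of each closed (S,n)-bounded term P : A to ⌈P⌉.

*Proof.* Let A₁, …, Aₚ be the types of size at most n. All of them are retracts of U = (A₁ → o) → … → (Aₚ → o) → o, by

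  inᵢ x = λh⃗. hᵢ x,  outᵢ u = λy⃗. u J … (λx. x y⃗) … J.

We omit the indices. Let Δ declare n+1 *registers* of each type Aᵢ ∉ S. Working from the root of P, rename every bound variable whose type is outside S to a register that is not free in that abstraction. Boundedness ensures that there is one. Name the other variables by numbers. This renaming is primitive recursive.

By iteration on its first argument, we define

  ev : nat ⇒ (ψ : ctx_S) ⇒ (nat ⇒ ⌈ψ ⊢ U⌉) ⇒ nat ⇒ ⌈ψ, Δ ⊢ U⌉.

At 0 it returns J. The box returned by ev (j+1) ψ e on the code of a term has the following contents, where ⟦P⟧ abbreviates ev j ψ e #P.

| Term | Contents |
|---|---|
| register or constant h | in h |
| variable number i | ⌊e i⌋ under wk_ψ |
| P Q | in (out ⌊⟦P⟧⌋ (out ⌊⟦Q⟧⌋)) |
| λr. P for a register r | in (λx. out (⌊⟦P⟧⌋ under wk_ψ, Δ[x/r])) |
| λxᵢ:s. P with s ∈ S | in (λx. out (⌊ev j (ψ, x:s) e′ #P⌋ under wk_ψ, x, Δ)) |

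Here e′ sends i to ⌈ψ, x ⊢ in x⌉ and weakens all other values of e. Once the types and registers are spelled out, this is a finite case distinction with primitive recursive tests.

Let Ψ be concrete, and suppose e i ≡ ⌈Ψ ⊢ in xᵢ⌉ for the free numbered variables of P. Induction on P shows ev j Ψ e #P ≡ ⌈Ψ, Δ ⊢ in P⌉ whenever j exceeds the height of P. For closed P, compute such a j, take Ψ empty, substitute J for the registers, and apply out. ∎

### 4.3 A Realizability Model

**Lemma 4.3 (Bounded Outputs).** Let t : ⌈⊢ A⌉ ⇒ ⌈⊢ B⌉ be closed in Cocon[S]. There is an n with the following property. If M and M′ are plain and t ⌈M⌉ ≡ ⌈M′⌉, then M′ = N[M/y] for some (S,n)-bounded N with no free variable other than y : A.

*Proof.* We erase programs to an untyped calculus and interpret types as partial equivalence relations on it.

*Erasure.* Write the contents of a box with de Bruijn indices, so that weakenings become shifts. Cut out its maximal embedded computations t₁, …, tₚ. What remains is a *template* m with p holes. Instantiating a context variable does not change the template.

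Extend the untyped λ-calculus with the following constants.

- An atom ⟨M⟩ for every βη-class of untyped plain terms, and an atom ⟨Ψ⟩ for every list of LF types.
- Constants without reduction rules for the universes, the schemas, Π, Box_A and Var_A.
- Constants with the rules ext_A ⟨Ψ⟩ → ⟨Ψ, A⟩ and δₘ ⟨M₁⟩ … ⟨Mₚ⟩ → ⟨m[M₁, …, Mₚ]⟩. The latter fills the holes and performs the attached LF substitutions.
- A constant for each recursor, with the computation rules of Cocon. These fire when the context and the analysed term are atoms.

The rules are left-linear and do not overlap, so the calculus is confluent [Klop 1980]. We erase a box to δₘ t₁ … tₚ, a context to iterated applications of ext, and ⌈Ψ ⊢ A⌉ and ⌈Ψ ⊢# A⌉ to Box_A Ψ and Var_A Ψ. The other constructs are erased homomorphically. Erasure commutes with computation-level substitution and does not depend on a typing derivation.

*The model.* Suppose we are given subsets 𝒩(Ψ ⊢ A) ⊆ Λ(Ψ ⊢ A). Take the usual model of dependent functions and predicative universes by partial equivalence relations [Allen 1987], with the following base types in every universe. The type Box_A ⟨Ψ⟩ consists of the atoms in 𝒩(Ψ ⊢ A). The type Var_A ⟨Ψ⟩ consists of the atoms of the variables of type A in Ψ. A schema consists of the atoms of its contexts. Each is closed under conversion, which is also its equality.

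An LF typing is valid if, under related closing substitutions, its embedded computations convert to atoms and yield the same member of 𝒩. An LF substitution is valid if it is the identity on the instance of its domain's context variable, if any, and its other components are valid. An LF equation is valid if both sides are valid and yield the same result.

A derivation is sound in this model under two conditions.

- **(a)** 𝒩(Ψ ⊢ s) = Λ(Ψ ⊢ s) whenever s and all types in Ψ belong to S.
- **(b)** At the LF types and the instances of the LF contexts used in the derivation, 𝒩 contains the variables and constants. It is also closed there under abstraction, application, and the operation (λx₁…xₚ. N₀) N₁ … Nₚ, where x₁, …, xₚ are the written declarations of such a context.

We check this by induction on the derivation.

*Case: functions, universes, conversion.* These are the standard cases of the model.

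*Case: LF typing and boxing.* Use (b). Its last operation is the value of an unboxing.

*Case: LF equations, and β and η for boxes.* Once the holes are filled, these are βη-equalities of plain terms.

*Case: recursors.* Use induction on the normal form of the analysed term, or on the position of the variable. By (a), the subterms passed to the branches belong to their types. The computation rules are conversions.

*Choosing 𝒩.* Fix a typing derivation of t. Let w exceed the number of declarations written in any of its LF contexts. Let n ≥ w bound the size of all types A₁ → … → Aₚ → A₀ with p ≤ w whose Aᵢ occur in the derivation, in S, or in the signature.

Given M, let 𝒩 consist of the terms N[M/y] with N (S,n)-bounded, counting y as a constant. Condition (a) holds because S is closed under subexpressions, so that the normal forms in question are bounded. For (b), each newly formed subterm has a type of size at most n. Its free variables with types outside S are among the written declarations, since context variables range over contexts with types in S. The erasure of t ⌈M⌉ therefore converts to an atom of 𝒩(⊢ B).

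The choice 𝒩 = Λ satisfies (a) and (b) for every derivation. Applied to the derivation of t ⌈M⌉ ≡ ⌈M′⌉, it shows that the same erased term converts to ⟨M′⟩. By confluence the two atoms agree. The bound n does not depend on M, and increasing it by one accounts for y. ∎

**Theorem 4.4 (Characterization).** A set X ⊆ Λ(A) is covered in Cocon[S] if and only if it is S-narrow.

*Proof.* Lemma 4.2 covers every narrow set. For the converse, apply Lemma 4.3. The numerals are closed and uniformly bounded, so substituting them for y preserves uniform boundedness. ∎

We have given Cocon[S] no new recursors. Condition (a) shows that Lemma 4.3 remains true if we add structural recursors over ψ : ctx_S, or over ⌈ψ ⊢ s⌉ for s ∈ S. Our lower bounds therefore apply to these extensions too.

## 5 A Set That Is Not Narrow

Throughout this section, fix a schema S, a number k at least the order of S, and a type L that is not a retract of any type in S. In particular L ∉ S. Put ρ = ρₖ and take symbols

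  F : (L → ρ) → ρ,  E : L → ρ → ρ,  c : ρ.

*Words* are the terms of type ρ given by

  u ::= c | E f u | F (λf. u),  where f has type L.

Let W(L,k) be the set of words in which every f is bound.

When k ≥ 1, a word takes an argument of type ρₖ₋₁. In η-long form, each symbol binds a variable of this type and the next symbol consumes it. When k = 0, all arguments of this type are to be omitted below.

### 5.1 Head Reduction

We treat F, E and c as constants. We add infinitely many constants of type L, called *letters*, which may stand for f in words. We also add infinitely many *inert* constants of each type, and count `app` and `lam` as inert. Closed terms may contain all of these.

A *state* is a closed term R : o such that R = u d for a closed word u and an inert constant d. Every state has one of four forms.

| State | Word | Successor |
|---|---|---|
| (λx. M) V Y⃗ | u | M[V/x] Y⃗ |
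| E P K Z | E f u′, where P = f and K = u′ | K d |
| F H Z | F (λf. u′), where H = λf. u′ | H f d, for a fresh letter f |
| c Z | c | none |

Successors are states. The *run* of successors is finite, because β-reduction terminates and the other steps shorten the word.

Write V° for V with F, E, c replaced by new constants F°, E°, c°.

**Lemma 5.1 (Rigidity).** Let V Y⃗ be a state in which the type of V belongs to S. If c occurs in the normal form of V° Y⃗, then no circled constant does.

*Proof.* The normal form is u d with some symbols circled. If k = 0, then Y⃗ is empty and c cannot occur. Let k ≥ 1, and suppose that the word ends in c and contains a circled symbol. Take variables g : ρ and x : ρₖ₋₁, and substitute

```
E  ↦ λf K. K          F  ↦ λH. H J          c ↦ g
E° ↦ λf K z. K x      F° ↦ λH z. H J x
```

An uncircled symbol now passes on its last argument, and a circled symbol replaces it by x. So the normal form becomes g x. The term V° becomes a term V′ without g, and Y⃗ becomes a list Y⃗′ without x. Thus (λx. V′ y⃗)[Y⃗′/y⃗] = g. The variables y⃗ have orders below k, which contradicts Lemma 3.3(2). ∎

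### 5.2 Profiles

We describe how a run uses its subterms by intersection types, which we call *profiles*. *Main* profiles describe the computation that leads to c. *Side* profiles describe the computation of the letter in E P K Z. Each profile a belongs to an LF type and has a weight |a| ∈ {0,1}. It is *marked* if |a| = 1.

At o there is one main profile ∗ and one side profile ⋄, both marked. A profile of A → B has the form α → b, where α is a set of profiles of A and b is a profile of B. It has the same kind as b. Let ‖α‖ count the marked members of α of that kind. We require:

1. ‖α‖ ≤ |b|. We then put |α → b| = |b| − ‖α‖.
2. If b is side, then all members of α are side.
3. If b is main and A ∈ S, then α contains no marked side profile.

Each type has finitely many profiles. Let ℓ = ∅ → … → ∅ → ⋄ at L. Let ε = ∅ → ∗ at ρ, or ε = ∗ if k = 0. The constants have the following profiles:

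  c : ε,  f : ℓ for letters f,  E : {ℓ} → {ε} → ε,  F : {α → ε} → ε for α ⊆ {ℓ}.

Those of c and the letters are marked, and the others are not. Circled constants have the same profiles as uncircled ones. Inert constants have none. A variable may have any profile of its type. Derivations use three rules.

```
                     Θ ⊢ M : b    α = {a | x:a ∈ Θ}    α → b is a profile
 ─────────────       ────────────────────────────────────────────────────
 {h:a} ⊢ h : a                       Θ∖x ⊢ λx. M : α → b

          Θ ⊢ M : α → b       Θₐ ⊢ N : a  for each a ∈ α
          ──────────────────────────────────────────────
                      Θ ∪ ⋃ₐ Θₐ ⊢ M N : b
```

There is no weakening. The set Θ records exactly the undischarged leaves, including constants.

**Lemma 5.2 (Weights).** A derivation of a side profile a contains only side judgments and has exactly |a| undischarged marked leaves. A derivation of a main profile a has exactly |a| undischarged marked main leaves.

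*Proof.* By induction. In an application, the premises contribute |α → b| + ‖α‖ = |b| such leaves. The body of an abstraction has at most one, and ‖α‖ says whether it is discharged. ∎

**Lemma 5.3 (Relevance).** If Θ ⊢ M : a and M β-reduces to M′, then Θ ⊢ M′ : a. Hence every constant in Θ occurs in the normal form of M.

*Proof.* At a redex (λx. M) V, replace each leaf x:b by the given derivation of V : b. Each of these derivations is used at least once, so Θ is unchanged. For the second statement, every symbol in Θ occurs in the subject, and η-reduction deletes no constants. ∎

Call a derivation *clean* if it never assigns a marked side profile to a closed term whose type is in S.

**Lemma 5.4 (Backwards Closure).** Let V be closed and let 𝒟 derive M[V/x] Y⃗ : a. If a is side, then (λx. M) V Y⃗ : a is derivable. If a is main and 𝒟 is clean, then it has a clean derivation.

*Proof.* Let b be the profile that 𝒟 assigns to M[V/x]. Replace the subderivations for the substituted copies of V by leaves for x, and let α be the set of their profiles.

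Conditions 1 and 2 for α → b follow from Lemma 5.2. Condition 3 follows from cleanness. Abstract x, and apply the result to one of the removed derivations for each member of α. In the main case, every side judgment about a closed term in the new derivation assigns a profile that 𝒟 already assigned to that term. ∎

The hypothesis on L enters in the next lemma.

**Lemma 5.5 (Letters).** Let P be closed with P = f for a letter f. Then P : ℓ is derivable. Every such derivation is clean, and its unique undischarged marked leaf is f.

*Proof.* For inert z⃗, the ground term P z⃗ head-reduces to some f Q⃗, which has profile ⋄. By Lemma 5.4, so does P z⃗. Inert constants have no profiles, so P : ℓ.

Take any derivation of P : ℓ. By Lemma 5.2 it has exactly one leaf that is a letter. By Lemma 5.3 this letter is f.

Suppose that a closed subterm V of type s ∈ S receives a marked side profile. By Lemma 5.2, the letter leaf lies in that subderivation. Rename this one occurrence of f to a fresh letter f′, obtaining V′ and P′. The occurrence is the subject of no other leaf, so we still have a derivation. By Lemma 5.3, f′ occurs in the normal form of P′. This normal form becomes f when f′ is renamed back, so P′ = f′.

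Write P′ as Q[V′/v], where f′ does not occur in Q. Then λf′. V′ and λv. Q witness L ◁ s, a contradiction. ∎

**Lemma 5.6 (Existence).** Every state has a clean derivation of profile ∗.

*Proof.* By induction on the length of the run.

*Case* c Z. Use c : ε.

*Case* (λx. M) V Y⃗. Use Lemma 5.4.

*Case* E P K Z. The derivation of K d : ∗ contains one of K : ε, since d has no profile. Lemma 5.5 supplies P : ℓ.

*Case* F H Z. The derivation of H f d : ∗ contains one of H : α → ε for some α ⊆ {ℓ}. ∎

### 5.3 Erasing the Schema

Call a profile *idle* if it is unmarked and either is side or belongs to a type in S. We translate derivations to simply typed terms by making one variable for each profile that is not idle.

The target has base types o and ι. Its constants are the letters, now of type ι, together with

  F₀ : (ι → o) → o,  E₀ : ι → o → o,  c₀ : o.

Let u₀ be the word u written with these constants.

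A marked side profile a has translation a• = ι. For a main profile α₁ → … → αᵣ → ∗, the translation is the function type with result o and one argument b• for each non-idle b in α₁, …, αᵣ. The members of each set are taken in a fixed order.

If a is an idle main profile, then **a• = o → o**. Indeed, all its argument types lie in S, so it has no marked side argument. Its weight is 0, so exactly one argument b is marked, and the others are idle. The same reasoning shows that all arguments of b are idle, so b• = o.

We now translate derivations 𝒟 of main or marked side profiles.

- If the profile is marked side, let h:b be the unique undischarged marked leaf. Then 𝒟• is h if h is a letter, and otherwise the variable h_b.
- A main leaf x:a becomes xₐ if a is not idle, and **λy. y if a is idle**.
- The leaves c and E become c₀ and E₀. The leaf F becomes F₀ if α = {ℓ}, and λy. F₀ (λf. y) if α = ∅.
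- A main abstraction binds xₐ for the non-idle a ∈ α.
- A main application keeps the translations of the arguments with non-idle profiles.

The term 𝒟• has type a•. Replacing idle leaves by the identity might seem to lose symbols of the word. Rigidity shows that it does not.

**Lemma 5.7 (Soundness of Erasure).** Let 𝒟 derive R : ∗ for a state R = u d.

1. A subderivation that assigns an idle main profile to a closed term has no leaf E or F.
2. 𝒟• = u₀.

*Proof.* By induction on the length of the run. If R has a successor, then 𝒟 determines a derivation 𝒟′ for it. At a β-step we substitute derivations as in Lemma 5.3. In the other cases we apply the derivation of K to d, or that of H to f and d.

(1) Suppose first that the subderivation concerns a prefix V of R = V Y⃗. By Lemma 5.2, 𝒟 has one undischarged marked main leaf. This leaf must be c. It lies outside the subderivation, because the profile of V is unmarked.

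Circle the constants in V. By Lemma 5.3, c occurs in the normal form of V° Y⃗. By Lemma 5.1, no circled constant does. By Lemma 5.3 again, no leaf is circled, as required.

Any other main subderivation for a closed term reappears unchanged in 𝒟′. At a β-step, it lies in the derivation of an argument or of the body. Every derivation of the substituted argument is used, and a closed subterm of the body is unaffected. In the other cases it lies in the derivation of K or H, because that of P is side and Z is not typed. The induction hypothesis applies.

(2) We distinguish the four forms of R.

*Case* c Z. Here 𝒟• = c₀.

*Case* E P K Z. By Lemma 5.5 and induction, 𝒟• = E₀ f 𝒟′• = E₀ f u′₀.

*Case* F H Z. For either profile of F, we have 𝒟• = F₀ (λf. 𝒟′•), where the fresh letter f is abstracted. By induction this is F₀ (λf. u′₀).

*Case* (λx. M) V Y⃗. Let 𝒟ₐ be the derivations of V. We show 𝒟• = 𝒟′•. Contracting the leading redexes of 𝒟• replaces each xₐ by 𝒟ₐ•. This agrees with 𝒟′• at non-idle main leaves.

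It also agrees at marked side premises. If the marked leaf of such a premise is x:a, it is replaced by the letter 𝒟ₐ•. Otherwise it remains the marked leaf.

At an idle main leaf x:a, the term 𝒟• has λy. y where 𝒟′• has 𝒟ₐ•. By (1) and Lemma 5.2, 𝒟ₐ has no leaf E, F or c. So 𝒟ₐ• is a closed term of type o → o whose only constants have type ι. Its normal form must be λy. y. ∎

**Theorem 5.8 (Separation).** If the schema S has order at most k and L is not a retract of any type in S, then W(L,k) is not S-narrow.

*Proof.* Suppose every u ∈ W(L,k) equals an (S,n)-bounded term T_u. By Lemmas 5.6 and 5.7, the state T_u d has a derivation 𝒟 with 𝒟• = u₀. We show that these translations are uniformly bounded, counting variables of all types.

There are finitely many profiles of types of size at most n, say p. So only finitely many types occur in the translations. The free variables in the translation of a main judgment correspond to non-idle assumptions x:a. These are of three kinds.

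- If the type of x is outside S, there are at most np possibilities.
- If the type of x is in S and a is marked main, there is at most one, by Lemma 5.2.
- If the type of x is in S and a is marked side, there are none. Such an assumption would be discharged between this judgment and the root. All judgments on that path are main, and condition 3 forbids the abstraction.

The remaining subterms are variables, pieces of the fixed translations of leaves, and intermediate applications and abstractions. They are uniformly bounded as well.

Now substitute o → o for ι and λf y. f y for E₀, and abstract F₀ and c₀. As u ranges over W(L,k), the terms u₀ become all closed constant-free terms of type 𝕄, up to βη-equality. We have written them as constant-free (∅,n′)-bounded terms for a single n′. This contradicts Corollary 3.5. ∎

## 6 The Hierarchy

**Theorem 6.1 (Order).** Let k ≥ 0. The set Λ(A) is covered in Cocon[S] for some schema S of order at most k if and only if ord(A) ≤ k+3.

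*Proof.* If ord(A) ≤ k+3, use Lemma 3.2(3) and Theorem 4.4.

Suppose that ord(A) ≥ k+4 and that Λ(A) is covered, hence S-narrow. Take L = ρₖ₊₁. Then F has order k+3, and the terms λF E c. u for u ∈ W(L,k) are constant-free terms of a type of order k+4. By Lemma 3.6, W(L,k) is S′-narrow for a schema S′ of order at most k. By Lemma 3.3(2), L is not a retract of a type in S′. This contradicts Theorem 5.8. ∎

For Cocon itself, the threshold already shows in a single step of pattern matching.

**Theorem 6.2 (The Reach of Cocon).** For an LF context Δ without a context variable, the following are equivalent in Cocon.

1. Every declaration in Δ has order at most 2.
2. For every A, all primitive recursive functions Λ(A) → Λ(Δ ⊢ tm) are definable.
3. There is a closed program left : ⌈Δ ⊢ tm⌉ ⇒ ⌈Δ ⊢ tm⌉ such that left ⌈Δ ⊢ app M K⌉ ≡ ⌈Δ ⊢ M⌉ for all plain M and K.
4. Λ(Δ ⊢ tm) is covered.

*Proof.* (1) ⇒ (2). Quote the input, compute the code of the η-long normal form of the output, and unquote it. Lemma 3.2(3) shows that Lemma 4.2 applies with S = {o}.

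(2) ⇒ (3). Taking the left subterm is primitive recursive.

(3) ⇒ (4). Apply Lemma 4.3 to left, read at the type Δ → o. Let M be η-long normal, and choose a numeral K that is not a subterm of M. With P = λΔ. app M K, we obtain λΔ. M = N[P/y] for a term N whose bound does not depend on M.

Suppose y occurs in the η-long normal form of N, and take an outermost occurrence. Above it are only abstractions and heads other than y. So the normal form of N[P/y] has a subterm app M′ K at that position, contrary to the choice of K. Hence λΔ. M = N[J/y]. The set Λ(Δ ⊢ tm) is therefore {o}-narrow, and Theorem 4.4 applies.

(4) ⇒ (1). This is Theorem 6.1 with k = 0. ∎

Thus, in the context `callcc`, a Cocon program can decide whether its input is an application and can compute the Gödel number of the left subterm. No program returns that subterm for all inputs.

Last, we compare individual schemas.

**Theorem 6.3 (Comparison of Schemas).** Let S and S′ be schemas. Every set covered in Cocon[S′] is covered in Cocon[S] if and only if every type in S′ is a retract of a type in S.

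*Proof.* If the retractions exist, use Lemma 3.2(2) and Theorem 4.4.

Otherwise, let L ∈ S′ be a retract of no type in S, and let k be the order of S. The words in W(L,k) use finitely many types, and all their bound variables have type L. So W(L,k) is S′-narrow. By Theorem 5.8 it is not S-narrow. Theorem 4.4 concludes the proof. ∎

For example, write oʳ → o for the first-order type with r arguments. Counting elements over a two-element base set shows that oʳ⁺¹ → o is not a retract of oʲ → o for j ≤ r. The schemas {oʲ → o | j ≤ r} for r ≥ 1 therefore form a strictly increasing chain, although they all have order 1.

## 7 Related Work

**Recursion over higher-order abstract syntax.** Cocon descends from the modal calculus of Despeyroux et al. [1997]. Pientka et al. [2019a, 2019b] develop its metatheory, and Hu et al. [2022] give presheaf semantics for variants of it. Pientka and Abel [2015] generate recursors for general schemas. To our knowledge, these works do not ask whether one schema can simulate another. Our results show that generating further schemas and recursors adds expressive power.

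**Finitely generated types.** The closest earlier result is Joly's [2001] classification of the finitely generated types, which answers a question of Statman. It concerns the case S = ∅, and our proof depends on it. It does not by itself give a lower bound for Cocon. The type ((o → o) → o) → (o → o → o) → o of untyped λ-terms is not finitely generated, yet it is {o}-narrow. Theorem 5.8 supplies the passage from S = ∅ to an arbitrary schema. Longley [2018] proves a strictness theorem of a similar flavour for the fixed point operators of PCF, by different methods.

**Reducibility and retracts.** Statman showed that the closed terms of every simple type embed definably into binary trees; see Westerbaan et al. [2017]. Lemma 4.1 is a version of this fact, proved with the reification and reflection maps of Berger and Schwichtenberg [1991]. Statman's hierarchy, which compares types by what can be read, has a greatest element. The hierarchy of schemas has none. Definable retracts were studied by de'Liguoro et al. [1992], and Padovani [2001] proved them decidable over one base type.

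**Intersection types.** Translating intersection derivations into simply typed terms, with one variable per profile, goes back at least to Bucciarelli et al. [1999]. Our weights adapt the balanced and unbalanced types with which Asada and Kobayashi [2016] track the end of a word. Parys [2016] also uses refined types to bound what a term of fixed type can store. What we add is the threading argument of Lemma 5.1, the retraction argument of Lemma 5.5, and their use to erase a schema.

## 8 Conclusion

Over Cocon's signature, one recursor can read every LF term, while the terms that can be written depend on the available context schemas. For finite schemas closed under subexpressions, we have determined the order required by each LF type and the exact comparison between any two schemas.

Two questions remain open. For a particular schema S of positive order, Theorem 4.4 reduces coverage of Λ(A) to narrowness, but we have no criterion in terms of A and S alone. We have also not treated dependently typed signatures, where a single schema may describe infinitely many LF types.
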